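# THE COMPUTATIONAL PRICE OF SMOOTHNESS IN CHANGE CURVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n\times n$ image with Gaussian noise contains a faint jump or sharp cusp, of known profile, along the graph of a function of Hölder smoothness $\beta>1$. The background is unknown and has bounded gradient. This paper determines, as an exact power of $n$, the cost of finding the curve in two restricted models of computation: adaptive thresholding of arbitrary linear filters, and statistical queries. The same power gives the size that a linear or dynamic program needs if its response to the curve is to exceed its response to noise. In these models a cost linear in the number of pixels reaches the statistically optimal contrast exponent if and only if $\beta\le16/3$, and the exponent of the cost grows like $\beta/3$. A recursive algorithm attains the bounds, and the lower bounds come from the Fourier restriction theorem for the moment curve. For unrestricted algorithms and worst-case images, the exponential time hypothesis is shown to imply that the maximin and least squares estimates require time $n^{c\beta}$ for all large integers $\beta$.

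KEY WORDS: Computational lower bound; Edge estimation; Fourier restriction; Jump curve; Maximin estimate; Sharp cusp curve; Statistical query; Wavelet transformation.

## 1. INTRODUCTION

Consider observations

$$z_{ij}=f(x_i,y_j)+\varepsilon_{ij},\qquad i,j=1,\dots,n=2^J, \tag{1}$$

with $x_i=i/n$, $y_j=j/n$ and independent standard normal errors, where

$$f(x,y)=g(x,y)+\Delta\,\kappa\{y-\theta(x)\}. \tag{2}$$

The profile $\kappa$ is a known nonconstant function, equal to $c_+v^\alpha$ for $v>0$ and to $c_-|v|^\alpha$ for $v\le0$, with $0\le\alpha<1$. Thus $f$ has a jump ($\alpha=0$) or a sharp cusp of contrast $\Delta$ along the graph of $\theta$. The unknown background $g$ is continuously differentiable, with $|g|\le1$ and $|\nabla g|\le1$.

The curve belongs to the Hölder class $\Theta_\beta$, $1<\beta\le\infty$. This consists of the functions $\theta:[0,1]\to[1/4,3/4]$ whose derivatives of orders $1\le j<\beta$ are bounded by a fixed $M>0$. For finite $\beta$, the last of these derivatives must also be Hölder of order $\beta+1-\lceil\beta\rceil$ with constant $M$. The loss $L(\hat\theta,\theta)$ is the Hausdorff distance between the estimate and the graph of $\theta$.

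Wang (1998) pointed to a tension in this subject: optimal edge estimates tend to be hard to compute, and convenient ones tend not to be optimal. For Lipschitz jump curves of fixed contrast he obtained both speed and near optimality by thresholding a wavelet transformation, and his method covers sharp cusps as well. We ask whether the tension can always be removed. It is strongest for faint curves, which become visible only after averaging along a shape that is not yet known.

It is convenient to index the contrast by a number $t>1$:

$$\Delta=h^{1-\alpha},\qquad h=n^{-2t/(3t+1)},\qquad \ell=(n^2h^3)^{-1}=h^{1/t}. \tag{3}$$

Larger $t$ means a fainter curve. The background can cancel the singular term outside a strip of width of order $h$, and a piece of that strip must have length of order $\ell$ to stand out from the noise. Write $\mathcal F_n(\beta,t)$ for the resulting class of functions (2), and put

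$$q(t)=\frac{2}{3t+1}\sum_{j\ge0}(t-j)_+ . \tag{4}$$

The curve can be estimated consistently if $t<\beta$, and it cannot if $t>\beta$. Our main result is that, for $1<t<\beta$, the cost is $n^{q(t)+o(1)}$ in each of the three models of Section 2. Since $q(16/3)=2$, speed and optimality are compatible in these models up to smoothness $16/3$ and no further. A second result concerns all algorithms, but worst-case images. Under the exponential time hypothesis, the maximin estimate over $\Theta_\beta$ needs time $n^{c\beta}$ for large integers $\beta$.

Minimax theory for jump curves is developed by Korostelev and Tsybakov (1993), and for cusps on the line by Raimondo (1998). Müller and Song (1994) introduced the maximin method. Kim and Ohn (2026) give a recent rate-optimal boundary estimate based on neural networks. For faint curves, Arias-Castro, Donoho and Huo (2006) and Arias-Castro, Efros and Levi (2010) search over strips around linear and polynomial pieces, and Ofir et al. (2020) give fast hierarchical searches together with their detection thresholds. Horev et al. (2015) study straight edges when only part of the image may be read. Gaps between statistical and computational limits are familiar in high dimensions (Berthet and Rigollet 2013; Feldman et al. 2017). We know of no earlier lower bound showing that the cost of estimating one planar edge must grow with its smoothness.

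Section 2 defines the models of computation, and Section 3 gives the estimate and the theorems. Section 4 works out special cases, and Section 5 discusses the limits of the results. All proofs are in the Appendix.

## 2. FILTERS AND THEIR COST

We identify a function with its $n^2$ pixel values and use the Euclidean inner product. A *filter* is a unit vector $u$, and its coefficient is $\langle u,z\rangle$. Filters may have any shape, and no charge is made for designing them. Let $Q=\lfloor n^\nu\rfloor$, with $\nu>0$, be a budget.

**Threshold procedures.** The procedure chooses up to $Q$ filters, one after another. For each it is told the coefficient if the absolute value exceeds

$$C_n=(2\log Q)^{1/2},$$

and is told zero otherwise. Its choices and its output may depend on earlier answers and on independent randomization. Thresholding an orthonormal wavelet transformation at $2(\log n)^{1/2}$, as in Wang (1998), is the case $\nu=2$ with fixed filters. Directional dictionaries and coarse-to-fine threshold searches are also covered.

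**Statistical query procedures.** The procedure adaptively chooses up to $Q$ statistics $S=\sum_{ij}\phi_{ij}(z_{ij})$, where each $\phi_{ij}$ is square integrable under all normal laws of unit variance. For each it receives a number within $\mathrm{sd}_f(S)$ of $E_fS$. It may be randomized, and it must work for all admissible answers. This is a fixed design version of the model of Kearns (1998) and Feldman et al. (2017).

**Linear programming statistics.** These are the seminorms

$$\|z\|_{\mathcal P}=\max_{F\in\mathcal P}\langle F,z\rangle ,$$

where $\mathcal P=-\mathcal P$ is a polytope. The statistic has *size* at most $Q$ if $\mathcal P$ is a linear image of a polyhedron defined by $Q$ inequalities and any number of equations.

Such a statistic can scan exponentially many templates. For example, a seminorm computed from linear functions of the data by sums, nonnegative multiples and $Q/2$ pairwise maxima has size at most $Q$, by the flow formulation of dynamic programming (Martin, Rardin and Campbell 1990). We judge these statistics by comparing the signal response $\|f\|_{\mathcal P}$ with the noise level $E\|\varepsilon\|_{\mathcal P}$.

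Finally, a sequence of estimates *fails* if, for some $\delta>0$,

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F_n(\beta,t)}P_f\{L(\hat\theta,\theta)>\delta\}\ge\tfrac12 .$$

For statistical queries the supremum also runs over admissible ways of answering.

## 3. CHANGE CURVE ESTIMATION

### 3.1 Threshold Method

The estimate finds the curve in one short window and then follows it. The function

$$\Phi(v)=\int_0^1\{\kappa(v+w)-\kappa(v-w)\}\,dw$$

is continuous and tends to zero at infinity. It is nonzero at $v_0=0$ if $c_+\ne c_-$, and at $v_0=1$ otherwise. Changing the sign of the data if necessary, write $\Phi(v_0)=5c>0$. Choose $\eta>0$ so that $\Phi\ge4c$ on $[v_0-2\eta,v_0+2\eta]$.

Put $H=\lfloor(c/8)^{1/(1-\alpha)}nh\rfloor$ and $s=H/n$. Compute the vertical Haar coefficients

$$Y_{ij}=\frac1{\Delta s^\alpha H}\sum_{m=1}^H(z_{i,j+m}-z_{i,j-m}),\qquad H<j\le n-H,$$

and set $Y_{ij}=0$ for other integers $j$. Split the columns into windows of $w$ consecutive columns, where $w$ is the power of two in $[n\ell\log^2n,\ 2n\ell\log^2n)$. For a block $I$ of columns, let $x_I$ be its first abscissa and $|I|$ its number of columns divided by $n$.

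Let $d=\lfloor t\rfloor$. A *score*, on a window $I$, of a polynomial $P$ of degree at most $d$ is an average

$$w^{-1}\sum_{i\in I}Y_{i,j_i}\qquad\text{with}\qquad |j_i/n-P(x_i)|\le\eta s. \tag{5}$$

The polynomial is *accepted* if its score exceeds $2c$.

*Step 1: search.* Put $\delta_n=s/\log^2n$. On the first window $I$, score all polynomials

$$\sum_{j=0}^da_j(x-x_I)^j,\qquad a_j\in\delta_n|I|^{-j}\mathbb Z, \tag{6}$$

with $|a_j|\le M+1$, and keep one that is accepted. The sums are computed recursively, as Brandt and Dym (1999) do for lines. On each half of a block, re-expand the polynomial at the first abscissa of that half, and round its coefficients toward zero onto the grid (6) of that half. On a single column, take the nearest row. Each intermediate sum is computed once and stored.

*Step 2: tracking.* Given the polynomial $P$ kept on one window, score on the next window $I$ all polynomials

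$$P+\sum_{j=0}^db_j\Big(\frac{x-x_I}{|I|}\Big)^j,\qquad b_j\in\frac{\eta s}{2d+2}\mathbb Z,\quad |b_j|\le K_0s,$$

using nearest rows, and keep one that is accepted. Here $K_0$ is a sufficiently large constant.

The estimate $\hat\theta$ is the closed graph of the resulting piecewise polynomial. If some window has no accepted polynomial, the output is arbitrary.

**Theorem 1.** *Assume (1)–(3).*

*(a) Let $1<t<\beta$. There is a constant $K$ such that $P_f\{L(\hat\theta,\theta)\le Kh\}\to1$ uniformly on $\mathcal F_n(\beta,t)$. The estimate uses $O\{n^{q(t)}\log^Kn\}$ scores and*

$$O\{n^2+n^{q(t)}\log^Kn\}$$

*arithmetic operations. For each $\nu>q(t)$ it can be run, with the same accuracy, as a threshold procedure or a statistical query procedure with budget $n^\nu$. There is also a linear programming statistic of size at most $n^\nu$ with $\|f\|_{\mathcal P}/E\|\varepsilon\|_{\mathcal P}\to\infty$ uniformly on $\mathcal F_n(\beta,t)$.*

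*(b) If $t>\beta$, every estimate fails, whatever its cost.*

Part (b) serves as the statistical benchmark. Its proof uses the unpredictable paths of Benjamini, Pemantle and Peres (1998), in the manner of Arias-Castro et al. (2008).

### 3.2 The Cost Exponent Is Exact

Step 1 is an exhaustive search, and one might hope to replace it by better filters, adaptive search or dynamic programming. The main theorem shows that none of these lowers the exponent in the models of Section 2.

**Theorem 2.** *Assume (1)–(3), with $t>1$ and $0<\nu<q(t)$.*

*(a) Every threshold procedure with budget $n^\nu$ fails.*

*(b) Every statistical query procedure with budget $n^\nu$ fails.*

*(c) There is $\zeta>0$ such that, for all large $n$ and every linear programming statistic of size at most $n^\nu$, some $f\in\mathcal F_n(\beta,t)$ satisfies*

$$\|f\|_{\mathcal P}\le n^{-\zeta}E\|\varepsilon\|_{\mathcal P}.$$

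All three parts follow from a bound on the proportion of curves to which one filter can respond (Lemma A.2). After a Fourier transformation in $y$, the response to a polynomial curve becomes an oscillatory integral along the moment curve $(x,x^2,\dots,x^d)$. Drury's (1985) restriction theorem then shows that no filter does essentially better than a single template of length $\ell$.

On $[d,d+1]$ we have $q(t)=(d+1)(2t-d)/(3t+1)$. Hence $q$ is continuous and strictly increasing, $q(16/3)=2$, and $q(t)\sim t/3$. Theorems 1 and 2 therefore give the following.

**Corollary.** *If $1<\beta\le16/3$, the curve can be estimated consistently in $O(n^2)$ operations for every $1<t<\beta$, and by no method for $t>\beta$. If $16/3<t<\beta$, consistent estimation is possible, but all threshold and statistical query procedures with budget $n^\nu$, $2\le\nu<q(t)$, fail. If $\beta=\infty$, no fixed polynomial budget suffices in these models for all $t$.*

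### 3.3 Maximin Method

Let $(\phi,\psi)$ be continuously differentiable Daubechies wavelets. Let $\Psi$ range over the rotations, through angles in $[0,\pi/4]$, of $\phi(x)\psi(y)$, $\psi(x)\phi(y)$ and $\psi(x)\psi(y)$. Wang's transformation of an image $z$ is

$$Tz(s,x,y)=\max_\Psi\Big|\frac1{n^2s}\sum_{ij}\Psi\Big(\frac{x-x_i}s,\frac{y-y_j}s\Big)z_{ij}\Big|.$$

Take $s=n^{-1/2}$ and the candidate class $\Theta_k$, with $k$ an integer. Staying away from the border of the image, the maximin criterion has optimal value

$$V(z)=\sup_{\vartheta\in\Theta_k}\ \min_{1/4\le x\le3/4}Tz\{s,x,\vartheta(x)\}.$$

The least squares fit of an image equal to $1$ below a curve and $-1$ above it leads to

$$W(z)=\max_{\vartheta\in\Theta_k}\sum_i\ \sum_{j\le n\vartheta(x_i)}z_{ij}.$$

The exponential time hypothesis (ETH) states that, for some $\delta>0$, satisfiability of 3-CNF formulas in $m$ variables cannot be decided in time $O(2^{\delta m})$.

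**Theorem 3.** *Assume ETH. There are constants $c_1,c_2>0$ and $k_0$ such that, for every fixed integer $k\ge k_0$, no algorithm running in time $O(n^{c_1k})$ does either of the following on all images with $O(\log n)$-bit entries in $[-1,1]$:*

*(a) distinguish $V(z)=0$ from $V(z)\ge c_2s$;*

*(b) compute $W(z)$.*

*The same bound holds for computing an optimal curve for either criterion, to within $1/n$ at every column.*

Polynomial fitting over finite fields is NP-hard when the degree is part of the input (Guruswami and Vardy 2005). Here the curve is real, its smoothness is fixed, and the resolution is only $1/n$, so a different construction is needed.

## 4. EXAMPLES

### 4.1 Jump Curves

For $\alpha=0$ the theorems give the following exponents. Each row requires $\beta>t$.

| $t$ | Jump size | Number of filters |
|---|---|---|
| $2$ | $n^{-4/7}$ | $n^{6/7}$ |
| $3$ | $n^{-3/5}$ | $n^{6/5}$ |
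| $5$ | $n^{-5/8}$ | $n^{15/8}$ |
| $16/3$ | $n^{-32/51}$ | $n^{2}$ |
| $10$ | $n^{-20/31}$ | $n^{110/31}$ |

As the jump size approaches $n^{-2/3}$, the exponent of the cost diverges. For a sharp cusp, raise the second column to the power $1-\alpha$.

### 4.2 Isotropic Wavelets

The functions $f_\theta$ of Lemma A.1 have height $O(h)$ on a strip of width $O(h)$ and vanish elsewhere. Counting pixels gives $nTf_\theta(s,x,y)=O(nh^2)$ at every scale $s\ge1/n$. This tends to zero for all $t>1$, whereas Wang's threshold is $2(\log n)^{1/2}$ in the same units. Thus for $1<t<\min(\beta,16/3)$ the method of Section 3.1 finds, still in linear time, curves whose isotropic wavelet coefficients all lie far below the noise.

## 5. CONCLUSIONS AND DISCUSSION

Smoothness allows averaging along a longer piece of the curve, but a longer piece has more derivatives that must be guessed before any signal appears. Formula (4) counts the guesses, and Theorem 2 shows that they are unavoidable in three broad models of computation.

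The results have limits. Theorem 2 does not bound the running time of arbitrary algorithms, and part (c) compares signal with noise level without excluding every test based on the statistic. Theorem 3 covers arbitrary algorithms, but its hard images are not drawn from (1)–(3). We have not proved a lower bound for all algorithms on data from that model. Also left open are the exact logarithmic factors, the boundary case $t=\beta$, and adaptation to unknown $\kappa$ and $\Delta$.

## APPENDIX: PROOFS

### Proofs of Lemmas

The letter $K$ stands for constants that depend only on the fixed parameters, and $n$ is large. Put $d=\lfloor t\rfloor$ and $p=d(d+1)$. By (3) and (4),

$$n^{q(t)}=\prod_{j=0}^d(\ell^j/h)=\ell^{p/2}h^{-d-1}, \tag{A.1}$$

and each factor in the product is at least one. Since $t>1$, both $1/(nh)$ and $h\sqrt n$ are negative powers of $n$.

**Lemma A.1.** *There is a compactly supported function $R$ of bounded variation, with $\int R=0$, such that*

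$$f_\theta(x,y)=hR[\{y-\theta(x)\}/h]$$

*belongs to $\mathcal F_n(\beta,t)$, with change curve $\theta$, for every $\theta\in\Theta_\beta$.*

*Proof.* Choose a smooth, compactly supported $\chi$ that equals one near zero and satisfies $\int\kappa\chi=0$. The function $\tilde\kappa=\kappa(1-\chi)$ is smooth and has bounded derivative. By homogeneity, replacing $\chi$ by $\chi(\cdot/A)$ preserves the vanishing integral and multiplies $\sup|\tilde\kappa'|$ by $A^{\alpha-1}$. So we may assume $|\tilde\kappa'|\le1/(1+M)$.

Take $R=\kappa\chi$ and $g=-h\tilde\kappa[\{y-\theta(x)\}/h]$. Then $|\nabla g|\le1$ and $|g|\le K\Delta\le1$. Since $\Delta\kappa(v)=h\kappa(v/h)$, formula (2) gives $f_\theta$. $\square$

For $a\in\mathbb R^{d+1}$, let $\theta_a(x)=\sum_{j=0}^da_jx^j$ and $f_a=f_{\theta_a}$. Let $\Pi$ be the uniform law on the box $|a_0-1/2|\le1/8$, $\max_{j\ge1}|a_j|\le c_0$. The constant $c_0$ is small enough that all these curves belong to $\Theta_\beta$.

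**Lemma A.2.** *For every filter $u$ and every $\tau\ge Kh\sqrt n$,*

$$\Pi\{a:|\langle u,f_a\rangle|>\tau\}\le K\tau^{-p}n^{-q(t)}.$$

*Proof.* Define

$$\mathcal EG(b)=\int_0^1G(x)\exp\{2\pi i(b_1x+\dots+b_dx^d)\}\,dx .$$

For $d\ge2$, Drury (1985) proved that $\mathcal E$ is bounded from $L^r[0,1]$ to $L^{p}(\mathbb R^d)$ whenever $p>(d^2+d+2)/2$ and $d(d+1)/(2p)+1/r\le1$. With our $p$ this gives

$$\|\mathcal EG\|_p\le K\|G\|_2. \tag{A.2}$$

For $d=1$, (A.2) is Plancherel's theorem. We pass from the curve to the cone over it by slicing, as in Nicola (2009).

Let $U$ equal $nu_{ij}$ on the pixel $(x_i-1/n,x_i]\times(y_j-1/n,y_j]$ and zero outside the unit square, so that $\|U\|_2=1$. Put

$$A(a)=\iint U(x,y)R[\{y-\theta_a(x)\}/h]\,dx\,dy .$$

Write $\hat U(x,\xi)$ for the Fourier transform in $y$, and $a'=(a_1,\dots,a_d)$. Parseval's identity gives

$$A(a)=\int e^{2\pi i\xi a_0}\,h\,\overline{\hat R(h\xi)}\ \mathcal E\{\hat U(\cdot,\xi)\}(\xi a')\,d\xi .$$

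Let $p'=p/(p-1)\le p$. Apply in turn the Hausdorff–Young inequality in $a_0$, Minkowski's integral inequality, and (A.2) after the substitution $b=\xi a'$. The result is

$$\|A\|_{L^p(\mathbb R^{d+1})}\le K\Big\|\,h\,|\hat R(h\xi)|\,|\xi|^{-d/p}\,\|\hat U(\cdot,\xi)\|_2\Big\|_{L^{p'}(d\xi)}.$$

Define $r\in(2,\infty]$ by $1/r=1/2-1/p$. By Lemma A.1, $|\hat R(\xi)|\le K\min(|\xi|,|\xi|^{-1})$, so $|\xi|^{-d/p}\hat R(\xi)$ belongs to $L^r$. Hölder's inequality and Plancherel's theorem now give

$$\|A\|_p\le Kh^{1+d/p-1/r}=Kh^{1/2+(d+1)/p}.$$

Since $nh^{3/2}=\ell^{-1/2}$, it follows from (A.1) that

$$\int|nhA|^p\,d\Pi\le K\ell^{-p/2}h^{d+1}=Kn^{-q(t)}. \tag{A.3}$$

It remains to account for the grid. Let $a$ lie in the support of $\Pi$, and let $\bar f_a$ be the step function with the pixel values of $f_a$. Then $\langle u,f_a\rangle=n\iint U\bar f_a$. At $(x,y)$, the difference $|\bar f_a-f_a|$ is at most $h$ times the oscillation of $R$ within distance $K/(nh)$ of $\{y-\theta_a(x)\}/h$. This oscillation is bounded, and its integral over $y$ is at most $K/n$ because $R$ has bounded variation. Hence the $L^2$ distance between $\bar f_a$ and $f_a$ on the square is at most $Kh/\sqrt n$, and

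$$|\langle u,f_a\rangle-nhA(a)|\le Kh\sqrt n .$$

Markov's inequality and (A.3) finish the proof. $\square$

The next two lemmas reduce the other models to filters. The subscript $0$ refers to pure noise.

**Lemma A.3.** *For every statistical query $S$ there is a filter $u$ such that, for all $\theta\in\Theta_\beta$,*

$$|E_{f_\theta}S-E_0S|\le K\{|\langle u,f_\theta\rangle|+nh^{5/2}\}\,\mathrm{sd}_{f_\theta}(S).$$

*Proof.* Consider one pixel $Z\sim N(m,1)$, with $|m|\le1$, and its function $\phi$. Put $b=E_0\{Z\phi(Z)\}$ and $\Lambda=\exp(-mZ+m^2/2)$. Then

$$b=E_m(\phi Z\Lambda),\qquad E_m\phi-E_0\phi-mb=E_m[\phi\{1-(1+mZ)\Lambda\}].$$

The weights $Z\Lambda$ and $1-(1+mZ)\Lambda$ have mean zero under $N(m,1)$. Their $L^2$ norms are at most $K$ and, by Taylor's formula, $Km^2$. So the two quantities are bounded in absolute value by $K\,\mathrm{sd}_m(\phi)$ and $Km^2\,\mathrm{sd}_m(\phi)$.

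Now sum over pixels. The vector $b=(b_{ij})$ does not depend on $\theta$, and $\|b\|\le K\,\mathrm{sd}_{f_\theta}(S)$. By the Cauchy–Schwarz inequality,

$$|E_{f_\theta}S-E_0S-\langle b,f_\theta\rangle|\le K\Big\{\sum_{ij}f_\theta(x_i,y_j)^4\Big\}^{1/2}\mathrm{sd}_{f_\theta}(S).$$

The sum has at most $Kn^2h$ nonzero terms, each at most $Kh^4$. Take $u=b/\|b\|$, or any filter if $b=0$. $\square$

**Lemma A.4.** *If $\|\cdot\|_{\mathcal P}$ has size at most $Q$, with $Q\ge2$, there are filters $u_1,\dots,u_Q$ such that for all $z$,*

$$\|z\|_{\mathcal P}\le K(\log Q)^{1/2}\,E\|\varepsilon\|_{\mathcal P}\,\max_i|\langle u_i,z\rangle| .$$

*Proof.* We use the slack factorization of Yannakakis (1991). Its factors are treated as densities, an idea found in Chan et al. (2016).

We may assume $E\|\varepsilon\|_{\mathcal P}=1$. Every $F\in\mathcal P$ then has length at most $(\pi/2)^{1/2}$, and the Gaussian Poincaré inequality gives $E\|\varepsilon\|_{\mathcal P}^2\le1+\pi/2$.

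Lift each vertex $F$ of $\mathcal P$ to the defining polyhedron, and let $a_i(F)\ge0$ be the slack of its lift in the $i$th inequality. Linear programming duality provides numbers $b_i(z)\ge0$ such that

$$\|z\|_{\mathcal P}-\langle F,z\rangle=\sum_ia_i(F)b_i(z)\quad\text{for every vertex }F. \tag{A.4}$$

Taking the solution of least norm makes $b$ measurable. Discard the indices with $a_i\equiv0$, and rescale so that $\max_Fa_i(F)=1$. Then $b_i(z)\le2\|z\|_{\mathcal P}$.

Put $\mu_i=Eb_i(\varepsilon)$ and $m_i=E\{b_i(\varepsilon)\varepsilon\}$. Take expectations in (A.4) at $z=\varepsilon$, first directly and then after multiplying by $\varepsilon$. Since the seminorm is even,

$$\sum_ia_i(F)\mu_i=1,\qquad \sum_ia_i(F)m_i=-F. \tag{A.5}$$

Write $m_i=\|m_i\|u_i$. Split $E\{b_i(\varepsilon)\langle u_i,\varepsilon\rangle\}$ according to whether $\langle u_i,\varepsilon\rangle$ exceeds $\tau=(8\log Q)^{1/2}$. Hölder's inequality gives

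$$\|m_i\|\le\tau\mu_i+Ke^{-\tau^2/8}=\tau\mu_i+K/Q .$$

Therefore $\sum_ia_i(F)\|m_i\|\le\tau+K$. The lemma follows from the second identity in (A.5). $\square$

**Lemma A.5.** *Let $1<t<\beta$ and $f\in\mathcal F_n(\beta,t)$. Every score (5) has variance at most $K/\log^2n$. If a score of $P$ on a window $I$ is within $c$ of its mean, then:*

*(1) $P$ is accepted if $|P-\theta-v_0s|\le\eta s$ on $I$;*

*(2) if $P$ is accepted, $|P(x)-\theta(x)|\le Ks$ for all $x\in[0,1]$ with $|x-x_I|\le2|I|$.*

*Proof.* Different columns are independent and $\mathrm{Var}(Y_{ij})\le K/(nh^3)=Kn\ell$. This gives the variance bound.

The background contributes at most $2(s/h)^{1-\alpha}\le c/4$ to $|EY_{ij}|$. The singular term contributes a Riemann sum for $\Phi$, whose error is uniformly $O(H^{-\alpha})$ if $\alpha>0$ and $O(H^{-1})$ if $\alpha=0$. Hence

$$\big|EY_{ij}-\Phi[\{j/n-\theta(x_i)\}/s]\big|\le c/2 .$$

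This also holds in the rows where $Y_{ij}$ was set to zero, because $\Phi$ is $o(1)$ there. In case (1) the mean score is thus at least $7c/2$, and $P$ is accepted.

If $P$ is accepted, the average of the corresponding values of $\Phi$ exceeds $c/2$. Since $\Phi$ is bounded and vanishes at infinity, $|P-\theta|\le Ks$ on at least $w/K$ columns of $I$. Let $\theta_I$ be the Taylor polynomial of $\theta$ of degree $d$ at $x_I$. For $|x-x_I|\le2|I|$,

$$|\theta(x)-\theta_I(x)|\le K|I|^{\min(d+1,\beta)}=o(s), \tag{A.6}$$

because $\min(d+1,\beta)>t$. Among the $w/K$ columns choose $d+1$ whose abscissas are at least $|I|/K$ apart. Lagrange interpolation of $P-\theta_I$ at these points proves (2). $\square$

The last lemma encodes a clique in a smooth function. Fix an integer $k\ge40$ and put $r=\lfloor k/20\rfloor$, so that $20r\le k\le30r$. Let $G$ be a simple graph on $\{1,\dots,N\}$, with $N$ large. Constants may now depend on $k$. Let $\rho$ be the least power of two with $\rho^r\ge N^2$, and set

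$$B=\rho^{2r},\qquad U=\rho^{3k}.$$

Number the pairs $1\le a<b\le r$ as $e=1,\dots,m$. Put $\mathcal J=[0,(m+1)\rho]$ and $X_e=\{e\rho,e\rho+1,\dots,e\rho+2k\}$. For the pair $e=(a,b)$ and $x\in X_e$, the *gate* $S_x$ is the set of integers

$$U\pi+\sum_{i=0}^7B^i\sigma_i$$

whose integer digits $\pi,\sigma_0,\dots,\sigma_7$ have absolute value at most $B/N$ and satisfy

$$\{\sigma_0,\sigma_1\}\text{ is an edge of }G,\qquad \sigma_0^2+\dots+\sigma_5^2=2N^2, \tag{A.7}$$

$$\pi-r!\,\sigma_0=(x-a)\sigma_6,\qquad \pi-r!\,\sigma_1=(x-b)\sigma_7. \tag{A.8}$$

The use of a sphere to force equality goes back to Behrend (1946). Certifying a value of a polynomial by a quotient is familiar from Kate, Zaverucha and Goldberg (2010).

**Lemma A.6.** *(1) If $G$ has an $r$-clique, there is a function $F=UP+F_0$ with $F(x)\in S_x$ at every gate. Here $P$ is a polynomial of degree less than $r$ with coefficients bounded by $KN$, and $|F_0^{(j)}|\le K\rho^{16r-j}$ on $\mathbb R$ for $0\le j\le k$.*

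*(2) Suppose $F^{(k-1)}$ is Lipschitz on $\mathcal J$ with constant $M/N$, and $F(x)$ is within $2/N$ of $S_x$ at every gate. Then $G$ has an $r$-clique.*

*Proof.* (1) Let $v_1,\dots,v_r$ be the clique, and let $P$ interpolate $P(a)=r!\,v_a$, $a=1,\dots,r$. By Lagrange's formula its coefficients are integers bounded by $KN$.

For $e=(a,b)$ take $\sigma_0=v_a$ and $\sigma_1=v_b$. The four squares theorem supplies constants $\sigma_2,\dots,\sigma_5$ satisfying (A.7). With $\pi=P(x)$, equations (A.8) define polynomials $\sigma_6(x)$ and $\sigma_7(x)$ with integer coefficients. On $\mathcal J$ all these digits are bounded by $KN\rho^{r-1}\le B/N$.

The polynomial $G_e=\sum_iB^i\sigma_i$ is therefore bounded by $B^8=\rho^{16r}$ on $\mathcal J$. By Markov's inequality for polynomials, its $j$th derivative is bounded there by $K\rho^{16r-j}$. Let $\chi$ be smooth, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Then $F_0(x)=\sum_e\chi(x/\rho-e)G_e(x)$ has the required properties.

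(2) Choose $F_x\in S_x$ within $2/N$ of $F(x)$. The $k$th differences of $F_x$ along $X_e$ are integers of absolute value at most $(M+2^{k+1})/N<1$, so they vanish. The $k$th differences of each digit are bounded by $2^kB/N<B/2$. Since $U\ge B^8$, the differences of the digits vanish separately. Thus each digit agrees on $X_e$ with a real polynomial of degree less than $k$. Call the polynomial of the top digit $P_e$.

The equations in (A.7) and (A.8) hold at $2k+1$ points, so they are polynomial identities. A sum of squares of real polynomials is constant only if each polynomial is constant. Hence $\sigma_0$ and $\sigma_1$ are fixed adjacent vertices, and (A.8) gives

$$P_e(a)=r!\,\sigma_0,\qquad P_e(b)=r!\,\sigma_1 .$$

It remains to compare different blocks. Let $P_*$ be the Taylor polynomial of $F$ of degree $k-1$ at zero. Then $|F-P_*|\le K\rho^k$ on $\mathcal J$. As $B^8\le\rho^k$, we have $|UP_e-P_*|\le K\rho^k$ on $X_e$. Lagrange interpolation at $k$ consecutive points of $X_e$ gives $|UP_e-P_*|\le K\rho^{2k-1}$ on $\mathcal J$.

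If the pairs $e$ and $e'$ both contain $a$, it follows that $|P_e(a)-P_{e'}(a)|\le K\rho^{-k-1}<1$. Both values are integers, so they are equal. The vertices $v_a=P_e(a)/r!$ are therefore well defined and pairwise adjacent. $\square$

### Proofs of Theorems 1, 2 and 3

*Proof of Theorem 1(a).* We first check the recursion in Step 1. Each rounding changes the polynomial by at most $(d+1)\delta_n$ on the current block. The total displacement of a row is thus at most $K\delta_n\log n+1/n=o(s)$, so the recursion produces scores of the form (5).

Re-expansion within a block $I$ multiplies the largest absolute coefficient by at most $1+K|I|$, and rounding toward zero does not increase it. The lengths $|I|$ decrease geometrically, so all coefficients stay bounded. With $\ell_1=w/n$, the number of sums stored for blocks of length $\lambda$ is at most

$$\frac{\ell_1}\lambda\prod_{j=0}^d(1+K\lambda^j/\delta_n).$$

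For $\lambda\ge\delta_n$, combine $\ell_1/\lambda$ with the factor $j=1$. By (A.1) the expression is then at most $n^{q(t)}\log^Kn$. The levels with $\lambda<\delta_n$ contribute at most $Kn\ell_1/\delta_n=o(n^2)$ in total.

Each stored sum costs $O(1)$ operations, and the $Y_{ij}$ cost $O(n^2)$ by running sums. Step 2 uses $O(1)$ scores per window, hence $O(1/\ell_1)=O(n^{q(t)})$ scores and $O(n)$ operations. This proves the cost bounds.

The scores used on a window are determined by the data in earlier windows. Conditionally on those data they are normal, with variance at most $K/\log^2n$. There are polynomially many of them, so with probability tending to one, uniformly in $f$, each is within $c$ of its mean. We work on this event.

By (A.6), one of the polynomials in Step 1 is within $o(s)$ of $\theta+v_0s$ on the first window. By Lemma A.5 some polynomial is accepted, and any accepted $P$ is within $Ks$ of $\theta$ on this window and the next.

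On the next window $I$, the polynomial $\theta_I+v_0s-P$ is bounded by $Ks$. Its coefficients in powers of $(x-x_I)/|I|$ are therefore bounded by $K_0s$, for a suitable $K_0$. Rounding them toward zero gives a candidate in Step 2 that satisfies Lemma A.5(1). The constant in Lemma A.5(2) does not depend on $K_0$ or on the window, so the argument repeats without any growth of the error. Hence $L(\hat\theta,\theta)\le Ks\le Kh$.

A score is a linear statistic with standard deviation at most $K/\log n$. A statistical query therefore returns it to within $c$ of its mean. When the score is rescaled to the coefficient of a filter, the acceptance level becomes at least $(\log n)/K>C_n$. So the thresholded coefficient determines acceptance.

Finally, let $\|z\|_{\mathcal P}$ be the largest absolute score in Step 1. Its polytope is the image of a simplex, and its size is at most twice the number of scores. We have $\|f\|_{\mathcal P}\ge7c/2$, whereas $E\|\varepsilon\|_{\mathcal P}\le K(\log n)^{-1/2}$. $\square$

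*Proof of Theorem 1(b).* Fix $\gamma\in(\beta,t)$. Let $\chi$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For $b\in\{3/8,5/8\}$, consider the random curve

$$\theta(x)=b+c_0\sum_{j\ge0}2^{-j\gamma}\sum_{m\in\mathbb Z}\xi_{jm}\chi(2^jx-m),$$

where the $\xi_{jm}$ are independent and uniform on $[-1,1]$. Since $\gamma>\beta$, a small $c_0$ ensures that $\theta\in\Theta_\beta$ and $|\theta-b|\le1/16$.

Let $P_b$ be the law of $f_\theta+\varepsilon$, and let $\theta'$ be an independent copy of $\theta$. Put $A_i=\{|\theta(x_i)-\theta'(x_i)|\le Kh\}$. Column $i$ contributes at most $Knh^31_{A_i}$ to $\langle f_\theta,f_{\theta'}\rangle$, and $nh^3\to0$. Therefore

$$E_0(dP_b/dP_0)^2=E\exp\langle f_\theta,f_{\theta'}\rangle\le E\prod_i(1+Knh^31_{A_i}). \tag{A.9}$$

Let $0\le i<i'\le n$ and $v=(i'-i)/n$. Choose $j$ with $v/4<2^{-j}\le v/2$. Some bump at level $j$ equals one at $x_{i'}$ and vanishes on $[0,i/n]$. Integrating over its coefficient gives

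$$P(A_{i'}\mid 1_{A_1},\dots,1_{A_i})\le K\min(1,hv^{-\gamma}).$$

As $\gamma>1$, these bounds sum over $i'$ to at most $Knh^{1/\gamma}$. Expanding the product in (A.9) and conditioning successively, we bound it by

$$\sum_{m\ge0}(Kn^2h^{3+1/\gamma})^m=\sum_{m\ge0}(Kh^{1/\gamma-1/t})^m\to1 .$$

So both laws $P_b$ approach $P_0$ in total variation. Curves drawn from the two priors are at least $1/8$ apart, and every estimate fails with $\delta=1/20$. $\square$

*Proof of Theorem 2.* Take $\tau=n^{-2\zeta}$, with $\zeta>0$ so small that $h\sqrt n=o(\tau)$ and $\nu+2p\zeta<q(t)$. By Lemma A.2, uniformly over all lists of at most $Q$ filters,

$$\Pi\Big\{\max_i|\langle u_i,f_a\rangle|>\tau\Big\}\le Kn^{\nu+2p\zeta-q(t)}\to0. \tag{A.10}$$

(a) Condition on the randomization of the procedure. Let $u_1,u_2,\dots$ be the filters it chooses when all answers are zero, and let $\hat\theta_0$ be its output in that case. These depend on neither $a$ nor the noise. For $a$ outside the event in (A.10), the probability that any of their coefficients exceeds $C_n$ in absolute value is at most

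$$2Q\,P\{N(0,1)>C_n-\tau\}\le Ke^{\tau C_n}/C_n\to0 .$$

So, when $a$ is drawn from $\Pi$, the output is $\hat\theta_0$ with probability tending to one.

If $\theta_a$ and $\theta_{\tilde a}$ are both within Hausdorff distance $\delta$ of $\hat\theta_0$, then $|a_0-\tilde a_0|\le2(1+M)\delta$. Thus $\Pi\{L(\hat\theta_0,\theta_a)\le\delta\}\le K\delta$, and a small $\delta$ proves failure.

(b) Answer each query $S$ by $E_0S$ whenever this is admissible, and by $E_fS$ otherwise. Condition on the randomization, and consider the queries made when every answer is $E_0S$. Lemma A.3 assigns a filter to each of them. Since $\tau+nh^{5/2}\to0$, (A.10) shows that all these answers are admissible for a set of $a$ of probability tending to one. The output is then a fixed set $\hat\theta_0$, and we conclude as in (a).

(c) Apply (A.10) to the filters of Lemma A.4. For some $a$ we obtain $\|f_a\|_{\mathcal P}\le K(\log n)^{1/2}n^{-2\zeta}E\|\varepsilon\|_{\mathcal P}$, which proves the claim. $\square$

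*Proof of Theorem 3.* Under ETH there is $\delta>0$ such that 3-colorability of graphs with $v$ vertices cannot be decided in time $O(2^{\delta v})$ (Impagliazzo, Paturi and Zane 2001). The standard reduction splits the vertices into $r$ groups and joins compatible proper colorings of different groups. It produces an $r$-clique problem on at most $r3^{\lceil v/r\rceil}$ vertices. Hence there is $c_3>0$ such that, for every large fixed $r$, the existence of an $r$-clique cannot be decided in time $O(N^{c_3r})$.

Given $G$, form the gates of Lemma A.6. Put $\lambda=\rho^{-4}$ and $\mu=N\lambda^k$, and relate curves to functions by

$$\vartheta(x)=\tfrac12+\mu F\{(x-\tfrac12)/\lambda\}.$$

The gate $S_x$ becomes the set of heights $1/2+\mu S_x$ on the vertical line at $1/2+\lambda x$. All gates lie near the center of the square.

Suppose $G$ has an $r$-clique, and take $F$ from Lemma A.6(1). The term $UP$ contributes to $\vartheta$ a polynomial with coefficients at most $KN^2U\lambda^{k-r}\le K\rho^{5r-k}$. The term $F_0$ contributes a function whose derivatives of orders $0,\dots,k$ are at most $KN\rho^{16r-k}$. Both bounds tend to zero. So $\vartheta$ belongs to $\Theta_k$, has slope at most one, and passes through every gate.

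Conversely, suppose $\vartheta\in\Theta_k$ passes within vertical distance $2\mu/N$ of every gate. Then $F$ satisfies Lemma A.6(2), and $G$ has an $r$-clique.

Let $n$ be the least power of two with $s=n^{-1/2}\le\mu/N^2$. Then every gate lies on a column of pixels, and

$$n\le2N^2\rho^{8k}\le KN^{482}.$$

(a) There are a frequency $\omega$ and two wavelets in the family whose Fourier transforms at $\omega$ are linearly independent over the reals. To see this, let $\Psi=\phi(x)\psi(y)$ and suppose otherwise. Then $\hat\Psi(\omega)\overline{\hat\Psi(O\omega)}$ is real for all $\omega$ and all rotations $O$ in an interval of angles. By analyticity the same holds for the rotation through $180$ degrees, so $\hat\Psi^2$ is real. Again by analyticity, $\hat\Psi$ is real everywhere or imaginary everywhere, which makes $\psi$ even or odd. This is impossible for a continuous Daubechies wavelet (Daubechies 1992, theorem 8.1.4). By continuity we may take $\omega$ rational.

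Call a point on the line of a gate *forbidden* if it is farther than $\mu/N$ from that gate. Let $R_0$ bound the radii of the supports of the wavelets. Set $z_{ij}=0$ within distance $R_0s$ of the forbidden points. Elsewhere let $z_{ij}$ be $\cos\{2\pi\omega\cdot(x_i,y_j)/s\}$, rounded to accuracy $1/n$.

At a forbidden point with height in $[1/4,3/4]$ we have $Tz=0$. At a point of $[1/4,3/4]^2$ farther than $2R_0s$ from all forbidden points, the coefficient of $\Psi$ is a Riemann sum equal to

$$s\,\mathrm{Re}\big[e^{2\pi i\omega\cdot(x,y)/s}\hat\Psi(\omega)\big]+O(1/n).$$

By the choice of $\omega$, it follows that $Tz\ge c_2s$ there, with $c_2>0$ depending only on the wavelets.

If $G$ has an $r$-clique, the curve constructed above stays at distance at least $\mu/(2N)>2R_0s$ from the forbidden points, so $V(z)\ge c_2s$. Otherwise every curve in $\Theta_k$ meets a forbidden point, so $V(z)=0$.

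(b) Set $z=0$ outside the columns of the gates. In each such column choose entries in $\{-1,0,1\}$ so that the sum up to row $j$ is one when $y_j$ is within $\mu/N$ of the gate, and zero otherwise. Then $W(z)$ equals the number of gates if and only if $G$ has an $r$-clique.

For either criterion, an optimal curve known to within $1/n$ also decides the question: check whether its reported values pass within $3\mu/(2N)$ of every gate.

Each gate can be listed by trying at most $(2B/N+1)^9\le n$ digit vectors, so both images can be built in time $O(n^4)$. If $c_1k\ge4$, an algorithm running in time $O(n^{c_1k})$ would decide the $r$-clique problem in time $O(N^{482\cdot30\,c_1r})$. This is a contradiction when $c_1$ is small and $k_0$ is large. $\square$
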